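# A Short Convergence Proof and a Corrected Bound for Federated Learning With Joint Model Pruning and Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—GWEP, a federated learning method of Prakash *et al.*, combines Adam with weight quantization, model pruning, and gradient quantization under error feedback. This article gives a short, self-contained proof that its average squared gradient norm is $O(\log T/\sqrt T)$ plus a residual caused by weight compression. The setting is the original one: a smooth objective bounded below, bounded and unbiased stochastic gradients, contractive compressors, bounded weights, and the original parameter schedules. The main observation is that the change of the objective per unit step size obeys the momentum recursion, up to controlled errors. Both constants in the decaying term are no larger than the published ones. The published residual omits a pruning term, and a three-dimensional example shows that the theorem is false as printed. With bounded server weights, we prove a corrected bound at every compression level. It implies the printed bound on a range of levels that is best possible up to an absolute constant.**

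***Index Terms*—Adam, convergence analysis, error feedback, federated learning (FL), model pruning, quantization.**

## I. Introduction

Federated learning (FL) on Internet of Things devices is limited by memory, computation, and bandwidth. Prakash *et al.* [1] address these limits with GWEP. Its server quantizes the model, and its clients prune that model, compute Adam updates [4], and quantize the updates with error feedback. The main theorem of [1] bounds the average squared gradient norm after $T$ rounds by a term of order $\log T/\sqrt T$ plus a constant residual.

The proof in [1] follows Chen *et al.* [2] and Zou *et al.* [3]. It builds a surrogate second moment, expands the update into six terms, and estimates them in weighted norms. Five of those terms are handled by reference to [2].

This machinery can be avoided. We apply the usual descent inequality at one point twice, toward the next iterate and toward the previous one. Adding the two inequalities gives a scalar recursion for the change of the objective, and summing it gives the theorem.

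The statement in [1] also needs a repair. Its residual vanishes when the weights are not quantized, even if they are pruned, and in that case the bound can fail. The printed statement therefore has no proof in full generality. The contributions of this article are as follows.

1) Under the assumptions of [1], restated in Section IV, we prove a bound with the same rate and no larger constants in the decaying term (Theorem 1). The proof needs two elementary lemmas and no earlier convergence result.
2) Let $\tau_w$ and $\tau_p$ be the weight quantization and pruning levels, and put $\kappa=(1-\tau_w)(1+\sqrt{\tau_p})$. For bounded server weights, the published bound holds once the factor $\kappa$ in its residual is replaced by $(\kappa+\sqrt{\tau_p})/4$. It thus holds as printed if $\sqrt{\tau_p}\le3\kappa$ (Corollary 1).
3) Whenever $\tau_p>0$ and $\sqrt{\tau_p}\ge250\kappa$, the printed bound has a counterexample (Proposition 1).

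Sections II and III fix the notation and recall the algorithm. Section IV states the convergence result, and Section V compares it with the published one. Section VI discusses earlier work, and Section VII concludes. The complete proof of Theorem 1 is in Appendices A and B.

**TABLE I. Main Notation**

| Notation | Meaning |
|---|---|
| $w_t,\ \hat w_t,\ x_t$ | Server, quantized, and quantized-then-pruned weights |
| $\tau_w,\ \tau_g,\ \tau_p$ | Weight quantization, gradient quantization, and pruning levels |
| $R,\ K$ | $G/\sqrt\epsilon$ and $\sqrt{G^2+\epsilon}$ |
| $H_T$ | $\sum_{t=1}^T1/t$ |
| $\Gamma_T$ | $\frac1T\sum_{t=1}^T\mathbb E\lVert\nabla f(x_t)\rVert^2$ |

## II. Preliminaries

Products, quotients, and powers of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. Pruning multiplies a vector by a mask in $\{0,1\}^d$. The all-ones mask represents a round without pruning.

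If $\nabla f$ is $L$-Lipschitz, integration along a segment gives the descent inequality

$$f(z')\le f(z)+\langle\nabla f(z),z'-z\rangle+\tfrac L2\|z'-z\|^2.\tag{1}$$

## III. System Model

A server and $N$ clients minimize a possibly nonconvex function $f:\mathbb R^d\to\mathbb R$. As in the analysis of [1], each client makes one Adam update per round.

**Algorithm 1 (GWEP [1]).** Fix $w_1\in\mathbb R^d$ and $\epsilon>0$, and set $m_0^n=v_0^n=e_1^n=0$. In round $t\ge1$, the model is quantized and then pruned with a mask $\mu_t$:

$$\hat w_t=Q_w(w_t),\qquad x_t=\mu_t\hat w_t.\tag{2}$$

Client $n$ draws a stochastic gradient $g_t^n$ at $x_t$ and computes

$$m_t^n=\beta_tm_{t-1}^n+(1-\beta_t)g_t^n,\qquad v_t^n=\theta_tv_{t-1}^n+(1-\theta_t)(g_t^n)^2,\tag{3}$$

$$u_t^n=\frac{m_t^n}{\sqrt{v_t^n+\epsilon}},\qquad \hat g_t^n=Q_g(\alpha_tu_t^n+e_t^n),\qquad e_{t+1}^n=\alpha_tu_t^n+e_t^n-\hat g_t^n.\tag{4}$$

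The server then sets

$$w_{t+1}=w_t-\frac1N\sum_{n=1}^N\hat g_t^n.\tag{5}$$

## IV. Convergence Analysis

We use the four assumptions of [1], with the conditioning and the parameter ranges made explicit. Let $\mathcal F_t$ be the history just before the gradients of round $t$ are drawn. It includes $x_t$.

*Assumption 1:* The gradient $\nabla f$ is $L$-Lipschitz, and $f\ge f^*>-\infty$. For all $t$ and $n$, we have $\|g_t^n\|\le G$ and $\mathbb E[g_t^n\mid\mathcal F_t]=\nabla f(x_t)$.

Thus every client is unbiased for the same objective at the compressed model, which is how the assumption is used in [1, eq. (14)].

*Assumption 2:* There are $\tau_w,\tau_g\in(0,1]$ such that $\|w-Q_w(w)\|\le(1-\tau_w)\|w\|$ and $\|g-Q_g(g)\|\le(1-\tau_g)\|g\|$.

*Assumption 3:* There is $\tau_p\in[0,1]$ such that $\|\hat w_t-x_t\|\le\sqrt{\tau_p}\,\|\hat w_t\|$ for all $t$.

*Assumption 4:* The schedules are fixed in advance, with $\alpha_t=\alpha/\sqrt t$, $\beta_t\in[0,\beta]$, and $\theta_t=1-\theta/t$. Here $\alpha>0$, $0\le\beta<1$, and $0<\theta<1$.

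These ranges are needed for the constants of [1] to be real and finite. The sequence $\beta_t$ need not be monotone.

With $u_0=0$, define

$$u_t=\frac1N\sum_{n=1}^Nu_t^n,\qquad q_t=u_t-\beta_tu_{t-1},\qquad p_t=\frac{1-\beta}{K}\,\mathbb E\|\nabla f(x_t)\|^2.$$

The vector $q_t$ is the part of the update that is not inherited through momentum. The first lemma says that, in expectation, it is aligned with the gradient up to a vanishing error.

*Lemma 1 (One Round):* Under Assumptions 1 and 4, the vectors $u_t^n$, $u_t$, and $q_t$ have norm at most $R$, and

$$\mathbb E\langle\nabla f(x_t),q_t\rangle\ge p_t-GR^2\sqrt{\theta/t}.\tag{6}$$

*Proof:* See Appendix A. ∎

The second lemma handles both momentum and error feedback.

*Lemma 2 (Summation):* Let $y_t$ be real numbers with $y_0=0$ and $y_t+c_t\le\rho_ty_{t-1}+b_t$ for $t\ge1$, where $b_t,c_t\ge0$ and $0\le\rho_t\le\rho<1$. For any positive nonincreasing sequence $\alpha_t$,

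$$\sum_{t=1}^T\alpha_t(y_t+c_t)\le\frac1{1-\rho}\sum_{t=1}^T\alpha_tb_t.$$

*Proof:* See Appendix A. ∎

*Theorem 1:* Let Assumptions 1, 2, and 4 hold, and suppose that $\mathbb E\|w_t-x_t\|\le\delta$ for $t\le T$. Then Algorithm 1 satisfies

$$\Gamma_T\le\frac{\mathcal C_0+\mathcal D_0H_T}{\sqrt T}+\mathcal E_0,\tag{7}$$

where

$$\mathcal C_0=\frac{K\,(f(w_1)-f^*)}{(1-\beta)\alpha},\qquad \mathcal D_0=\frac{KR^2}{(1-\beta)^2}\left(\frac{2L\alpha}{\tau_g}+G\sqrt\theta\right),\qquad \mathcal E_0=\frac{2KLR\,\delta}{(1-\beta)^2}.$$

*Proof:* See Appendix B. ∎

*Remark 1:* The quantity $\Gamma_T$ is the expected squared gradient norm at a uniformly chosen round, which is what [1] bounds. Assumption 3 and the boundedness of the weights serve only to supply a value of $\delta$.

*Extension to Random Quantizers:* The proof uses only the first moments $\mathbb E\|e_t^n\|$. Theorem 1 therefore also holds if the inequality for $Q_g$ is assumed only in conditional expectation, given the input and the past.

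## V. Comparison With the Published Result

### A. Constants

Put $K_d=\sqrt{G^2+\epsilon d}$ and $\Lambda=1/(\sqrt{\mathcal A}\,(1-\sqrt\gamma))$. For weights bounded by $D$, Theorem 1 of [1] asserts that

$$\Gamma_T\le\frac{\mathcal C+\mathcal DH_T}{\sqrt T}+\mathcal E,\tag{8}$$

where

$$\mathcal C=\frac{2K_d(f(w_1)-f^*)}{(1-\beta)\alpha},\qquad \mathcal D=\frac{2K_d\Lambda}{(1-\beta)\alpha}\left(\frac{L(2-\tau_g)R^2\alpha^2}{\tau_g}+\mathcal B\theta\right),$$

$$\mathcal E=\frac{8K_d\Lambda LRD}{1-\beta}\,\kappa,\qquad \kappa=(1-\tau_w)(1+\sqrt{\tau_p}).$$

The auxiliary constants are as follows.

- For a chosen $\theta'\in(\beta^2,1)$, we have $\mathcal A=\prod_{i:\,\theta_i<\theta'}(\theta_i/\theta')\le1$.
- The constant $\gamma<1$ is not defined in [1]. It is $\beta/\theta'$ in [2] and $\beta^2/\theta'$ in [3]. Both choices satisfy $\sqrt\gamma\ge\beta$.
- The constant $\mathcal B$ [1, eq. (16)] is a sum of five nonnegative terms, one of which is $5\alpha GR^2/(2\sqrt\theta)$.

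In particular $\Lambda\ge1/(1-\beta)$. Since also $K_d\ge K$ and $2-\tau_g\ge1$, we obtain

$$\mathcal C\ge\mathcal C_0,\qquad \mathcal D\ge\frac{KR^2}{(1-\beta)^2}\left(\frac{2L\alpha}{\tau_g}+5G\sqrt\theta\right)\ge\mathcal D_0,\qquad \mathcal E\ge\frac{2KLR\,(4\kappa D)}{(1-\beta)^2}.\tag{9}$$

Hence (7) implies (8) whenever $\delta\le4\kappa D$.

*Corollary 1 (Corrected Theorem of [1]):* Let Assumptions 1–4 hold, and let $\|w_t\|\le D$ for $t\le T$. Then (8) holds with $\kappa$ replaced by $(\kappa+\sqrt{\tau_p})/4$. In particular, (8) holds as printed if $\sqrt{\tau_p}\le3\kappa$. This includes all cases with $\tau_p=0$ and all cases with $\tau_w\le5/6$.

*Proof:* Assumption 2 gives $\|\hat w_t\|\le(2-\tau_w)D$, so

$$\|w_t-x_t\|\le(1-\tau_w)D+\sqrt{\tau_p}\,(2-\tau_w)D=(\kappa+\sqrt{\tau_p})D.$$

Apply Theorem 1 with this $\delta$, and compare constants as in (9). ∎

### B. Necessity of the Correction

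In [1, eqs. (13) and (17)], the pruning error is bounded by $\sqrt{\tau_p}(1-\tau_w)D$. This would be valid if the mask acted on the quantization error $w_t-\hat w_t$, but it acts on $\hat w_t$. The following result shows that the lost term cannot be avoided by another argument.

*Proposition 1:* Let $\tau_w,\tau_p\in(0,1]$ satisfy $\sqrt{\tau_p}\ge250\kappa$, as happens when $\tau_w=1$. There is a deterministic instance satisfying Assumptions 1–4, with $\|w_t\|,\|\hat w_t\|,\|x_t\|\le D$ for all $t$, for which (8) fails for all large $T$.

*Proof:* See Appendix C. ∎

### C. Which Weights Are Bounded

Corollary 1 bounds the server weights. This is the hypothesis of [2], and it is what the proof in [1] uses to get $\|w_t-\hat w_t\|\le(1-\tau_w)D$. The statement in [1], however, writes the bound on the compressed weights. Theorem 1 applies to that reading too. Since $\|x_t\|\le\|\hat w_t\|$, it suffices to consider the hypothesis $\|x_t\|\le D$.

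A mask is an orthogonal projection, so $\|\hat w_t\|^2\le D^2+\tau_p\|\hat w_t\|^2$. Assumption 2 gives $\tau_w\|w_t\|\le\|\hat w_t\|$. For $\tau_p<1$, the server weights are therefore bounded, and (7) holds with

$$\delta=\left(\frac{1-\tau_w}{\tau_w}+\sqrt{\tau_p}\right)\frac{D}{\sqrt{1-\tau_p}}.\tag{10}$$

If $\|\hat w_t\|\le D$, the factor $1/\sqrt{1-\tau_p}$ can be dropped and $\tau_p=1$ is allowed. When the bound holds along the whole sequence, the threshold for the printed inequality changes only by an absolute factor.

*Proposition 2:* Let Assumptions 1–4 and $\|x_t\|\le D$ hold for all $t\ge1$. If $\sqrt{\tau_p}\le\kappa/2$, then (8) holds as printed for every $T$.

*Proof:* See Appendix D. ∎

### D. Structure of the Proofs

Table II lists the steps that the new argument replaces.

**TABLE II. Comparison of the Arguments**

| Task | Proof in [1], following [2], [3] | This article |
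|---|---|---|
| Separate the gradient from its denominator | Surrogate second moment and a six-term expansion | Previous denominator and two terms |
| Control the remainder | Five terms in weighted norms, collected in $\mathcal B$ | One entrywise bound, (11) |
| Handle momentum | Recursion for an auxiliary $M_t$, with $\theta'$, $\gamma$, $\mathcal A$ | Recursion for the change of $f$ itself |
| Handle error feedback | Separate cross-moment lemma | Lemma 2 again |
| Return to the Euclidean norm | Separate lemma | Entrywise bound $1/\sqrt{v+\epsilon}\ge1/K$ |

## VI. Related Work

The closest work is that of Chen *et al.* [2], who analyze Algorithm 1 without pruning under an absolute bound on $\|w_t-x_t\|$. Theorem 1 covers that setting with the same rate and no larger residual. Their argument extends that of Zou *et al.* [3]. From this line of work we keep the idea of subtracting a multiple of the previous update and summing a geometric recursion.

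Several other ingredients are standard. The error-corrected iterate comes from Stich *et al.* [5] and Karimireddy *et al.* [6], and it is also used in [1] and [2]. Comparing the adaptive denominator with one built from the previous round appears in Zaheer *et al.* [7] and Zhou *et al.* [8]. In the convex case, Ghadimi *et al.* [9] convert the heavy-ball momentum term into a difference of consecutive function values. The step for which we know no earlier source is the recursion (13) for the normalized change of a nonconvex objective.

Simplified analyses exist for uncompressed methods. Défossez *et al.* [10] treat Adam with constant momentum, using a surrogate second moment and a nonuniform output index. Their bound, like that of [3], depends only logarithmically on $1/\epsilon$. Theorem 1 does not have this property, and its proof exploits the polynomial dependence that [1] and [2] already allow. Alacaoglu *et al.* [11] give a nonconvex proof for AMSGrad with constant momentum that needs no auxiliary momentum sequence. Neither result covers Algorithm 1.

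Among compressed methods, Li *et al.* [12] analyze server-side AMSGrad with compressed gradients and uncompressed weights. Lin *et al.* [13] analyze stochastic gradient descent at pruned weights. They obtain a pruning residual and explain why one should be expected, in agreement with Proposition 1.

## VII. Conclusion

Under the assumptions of [1], the convergence of GWEP follows from a two-term identity, two uses of the descent inequality, and one summation lemma. The published rate and the constants of the decaying term are valid. The published residual needs an additional pruning term, and it is valid as printed when $\sqrt{\tau_p}$ is at most a suitable absolute multiple of $1-\tau_w$.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* All the claims are preserved by averaging over clients, so we treat one client and drop the index $n$. Put $h_t=(v_t+\epsilon)^{-1/2}$, so that $u_t=h_tm_t$.

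The updates (3) are convex combinations. Hence $\|m_t\|\le G$, the entries of $v_t$ lie in $[0,G^2]$, and those of $h_t$ lie in $[1/K,1/\sqrt\epsilon]$. This gives $\|u_t\|\le R$.

For $a,b\ge\epsilon$ we have $|a^{-1/2}-b^{-1/2}|\le|\sqrt a-\sqrt b|/\epsilon\le\sqrt{|a-b|}/\epsilon$. Since $v_t-v_{t-1}=(\theta/t)(g_t^2-v_{t-1})$, it follows that

$$\|h_t-h_{t-1}\|_\infty\le\frac G\epsilon\sqrt{\theta/t}.\tag{11}$$

Use (3) to eliminate either $m_t$ or $m_{t-1}$ from $q_t=h_tm_t-\beta_th_{t-1}m_{t-1}$:

$$\begin{aligned}q_t&=(1-\beta_t)\,h_tg_t+\beta_t\,(h_t-h_{t-1})m_{t-1}\\&=(1-\beta_t)\,h_{t-1}g_t+(h_t-h_{t-1})m_t.\end{aligned}\tag{12}$$

The entries of $h_t$ and $h_t-h_{t-1}$ have absolute value at most $1/\sqrt\epsilon$, so the first line gives $\|q_t\|\le R$.

Now take the expected inner product of the second line with $\nabla f(x_t)$. As $h_{t-1}$ and $x_t$ are $\mathcal F_t$-measurable, the first term contributes

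$$(1-\beta_t)\,\mathbb E\langle\nabla f(x_t),h_{t-1}\nabla f(x_t)\rangle\ge p_t.$$

Assumption 1 implies $\|\nabla f(x_t)\|\le G$. By (11), the second term therefore contributes at least $-(G^3/\epsilon)\sqrt{\theta/t}$. This proves (6). ∎

*Proof of Lemma 2:* By induction, $y_t\le y_t+c_t\le\sum_{k=1}^t\rho^{t-k}b_k$. The induction may replace $\rho_t$ by $\rho$ because this upper bound is nonnegative. Multiply by $\alpha_t$, sum over $t$, and use $\sum_{t=k}^T\alpha_t\rho^{t-k}\le\alpha_k/(1-\rho)$. ∎

## Appendix B: Proof of Theorem 1

*Proof:* Put $z_t=w_t-\frac1N\sum_ne_t^n$. By (4) and (5), $z_1=w_1$ and $z_{t+1}=z_t-\alpha_tu_t$. Each $z_t$ is thus a bounded random vector, and we may define

$$a_t=\frac{\mathbb E[f(z_{t+1})-f(z_t)]}{\alpha_t},\qquad r_t=2R\alpha_t+\frac1N\sum_{n=1}^N\mathbb E\|e_t^n\|.$$

Set $a_0=r_0=\alpha_0=0$.

Apply (1) at $z=z_t$, first with $z'=z_{t+1}$ and then with $z'=z_{t-1}$:

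$$\begin{aligned}a_t&\le-\mathbb E\langle\nabla f(z_t),u_t\rangle+\tfrac12LR^2\alpha_t,\\-a_{t-1}&\le\mathbb E\langle\nabla f(z_t),u_{t-1}\rangle+\tfrac12LR^2\alpha_{t-1}.\end{aligned}$$

For $t=1$, the second line reads $0\le0$. Add $\beta_t$ times the second line to the first, and use $\alpha_{t-1}\le2\alpha_t$:

$$a_t-\beta_ta_{t-1}\le-\mathbb E\langle\nabla f(z_t),q_t\rangle+2LR^2\alpha_t.$$

Replacing $\nabla f(z_t)$ by $\nabla f(x_t)$ costs at most $LR\,\mathbb E\|z_t-x_t\|\le LR(\delta+\frac1N\sum_n\mathbb E\|e_t^n\|)$. Lemma 1 then gives

$$a_t+p_t\le\beta_ta_{t-1}+GR^2\sqrt{\theta/t}+LR(\delta+r_t).\tag{13}$$

Assumption 2 gives $\|e_{t+1}^n\|\le(1-\tau_g)(R\alpha_t+\|e_t^n\|)$. Together with $e_1^n=0$, this yields $r_t\le(1-\tau_g)r_{t-1}+2R\alpha_t$ for $t\ge1$. By Lemma 2,

$$\sum_{t=1}^T\alpha_tr_t\le\frac{2R\alpha^2H_T}{\tau_g}.$$

Apply Lemma 2 again, now to (13), and use $\sum_{t\le T}\alpha_t\le2\alpha\sqrt T$:

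$$\sum_{t=1}^T\alpha_t(a_t+p_t)\le\frac{\alpha}{1-\beta}\left[R^2\left(G\sqrt\theta+\frac{2L\alpha}{\tau_g}\right)H_T+2LR\delta\sqrt T\right].$$

On the left, $\sum_t\alpha_ta_t$ telescopes and is at least $f^*-f(w_1)$. Since $\alpha_t\ge\alpha/\sqrt T$, we also have $\sum_t\alpha_tp_t\ge(1-\beta)\alpha\sqrt T\,\Gamma_T/K$. Rearranging gives (7). ∎

## Appendix C: Proof of Proposition 1

*Proof:* Take $N=1$, $d=3$, exact gradients, and

$$f(w)=\sqrt{1+\lambda(w)^2},\qquad\lambda(w)=w^{(1)}-w^{(2)}-1.$$

Then $\nabla f=\lambda(1+\lambda^2)^{-1/2}(1,-1,0)$, so Assumption 1 holds with $L=2$, $G=\sqrt2$, and $f^*=1$. Let both quantizers be the identity, which satisfies Assumption 2 at every level. Choose

$$\beta=0,\qquad\epsilon=1,\qquad\alpha=\tfrac14,\qquad\theta=\tfrac12,\qquad\theta'=\tfrac23.$$

Start from $w_1=(2,2,M)$, where $M=3/\sqrt{\tau_p}\ge3$. In each round, prune one entry of smallest magnitude, choosing the second entry in a tie.

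We show by induction that $w_t=(2+s_t,\,2-s_t,\,M)$ with $|s_t|\le1/4$. The first two entries of $v_t$ are equal. Each update is therefore a multiple of $(1,-1,0)$, and it changes $s_t$ by at most $1/4$.

- If $s_t\ge0$, the second entry is pruned. Then $\lambda(x_t)=1+s_t\ge1$, and $s_t$ decreases.
- If $s_t<0$, the first entry is pruned. Then $\lambda(x_t)=s_t-3\le-3$, and $s_t$ increases.

In both cases $|s_{t+1}|\le1/4$, which completes the induction. Both cases also give $|\lambda(x_t)|\ge1$, so $\|\nabla f(x_t)\|^2\ge1$. Hence $\Gamma_T\ge1$ for all $T$.

Assumption 3 holds because $\|\hat w_t-x_t\|\le2\le\sqrt{\tau_p}\,M\le\sqrt{\tau_p}\,\|\hat w_t\|$. All three weight sequences have norm at most $D=\sqrt2M$. Finally, $\mathcal A=3/4$, $\gamma=0$, $K_d=\sqrt5$, and $R=\sqrt2$, so

$$\mathcal E=\frac{64\sqrt{15}\,\kappa}{\sqrt{\tau_p}}\le\frac{64\sqrt{15}}{250}<1.$$

The right side of (8) tends to $\mathcal E$, so (8) fails for all large $T$. ∎

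In this example $\lambda(w_t)=2s_t-1\le-1/2$, so $\|\nabla f(w_t)\|^2\ge2/5$. For $\tau_w=1$, the printed bound therefore also fails if the gradient is measured at the unpruned weights.

## Appendix D: Proof of Proposition 2

*Proof:* Since $\sqrt{\tau_p}\le\kappa/2<(1+\sqrt{\tau_p})/2$, we have $\tau_p<1$, and Section V-C applies.

Suppose first that $\kappa\le5/8$. Then $\tau_w\ge3/8$ and $\sqrt{\tau_p}\le5/16$, so (10) gives

$$\delta\le\frac{8/3+1/2}{\sqrt{1-(5/16)^2}}\,\kappa D\le4\kappa D.$$

Theorem 1 and (9) now yield (8).

Suppose next that $\kappa>5/8$. Put $y_t=-\mathbb E\langle\nabla f(0),u_t\rangle$. Lemma 1 and $\|\nabla f(0)-\nabla f(x_t)\|\le LD$ give

$$y_t+p_t\le\beta_ty_{t-1}+GR^2\sqrt{\theta/t}+LRD.$$

With $z_t$ as in Appendix B, we have $\sum_{t\le S}\alpha_ty_t=\mathbb E\langle\nabla f(0),z_{S+1}-z_1\rangle$. This is bounded uniformly in $S$, because the $w_t$ are bounded and $\|e_t^n\|\le\alpha R/\tau_g$ by induction. Apply Lemma 2, divide by $\sum_{t\le S}\alpha_t\ge\alpha\sqrt S$, and let $S\to\infty$. The result is $\inf_tp_t\le LRD/(1-\beta)$.

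Any two of the values $\|\nabla f(x_t)\|^2$ differ by at most $2G\cdot2LD\le4KLRD$. Hence, by (9),

$$\Gamma_T\le\frac{5KLRD}{(1-\beta)^2}\le\mathcal E.\qquad∎$$
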